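\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rM}{\rho^{M}_{X,t}}
\newcommand{\rF}[1]{\rho^{F}_{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the de Bruijn identity\\ for symmetric stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Johnson's de Bruijn identity expresses the rate of change of relative entropy,
along an interpolation towards a symmetric $\alpha$-stable law, through two score
functions. We prove it without a heat equation, by writing the noise as a Gaussian
variable with a random scale and varying the Gaussian factor. One argument covers
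all $0<\alpha\le2$, all interior times, and every input independent of the noise
for which the quantity being differentiated is finite. The integral in the identity
is read as a limit over level sets of the density, and has its usual value whenever
it converges absolutely or improperly.
\end{abstract}

\section{Introduction and notation}

\subsection{de Bruijn identity}

Information--theoretic proofs of the Central Limit Theorem, such as that of Barron
\cite{barron}, pass from Fisher information to entropy by means of the de Bruijn
identity \cite{stam}. We use $H$ for differential entropy and $D$ for relative
entropy, of densities or of random variables, with natural logarithms. The Fisher
score of a density $q$ is $\rF{q}=q'/q$.

Let $Z$ be symmetric $\alpha$-stable with density $g$, let $X$ be a real random
variable independent of $Z$, and let $h_t$ be the density of
\[
X_t=(1-t)^{1/\alpha}X+t^{1/\alpha}Z,\qquad 0<t<1.
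\]
If $Z$ is Gaussian with variance $\sigma^2$ and $\E X^2<\infty$, the classical
identity is
\[
\frac{d}{dt}D(h_t\|g)=-\frac{\sigma^2}{2(1-t)}\int h_t\,(\rF{h_t}-\rF{g})^2\,dx .
\]
Johnson \cite[Theorem 5.1]{johnson} extended it to every $\alpha\in(0,2]$, replacing
one factor of the square by a score built from a conditional mean. The same theorem
gives the derivatives of $H(h_t)$ and of the energy $\Lambda(X_t)=-\E\log g(X_t)$.
Our purpose is to give a simpler proof of these three formulae, which appear below
as Theorem \ref{thm:main}.

\subsection{Earlier proofs}

Johnson derives a partial differential equation (PDE) for the density of each
summand of $X_t$, combines the two into a PDE for $h_t$, differentiates under the
entropy integral, and integrates by parts. The calculation differentiates the
density of $X$, and takes the required behaviour at infinity for granted.

Related results follow the same pattern. Albergo, Boffi and Vanden-Eijnden
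\cite{albergo} obtain a transport equation for an interpolation by conditioning its
velocity on its position, and use transport equations to compute relative entropy
\cite[Lemma 2.21]{albergo}. This gives a quick formal route to Johnson's identity,
but for $\alpha\le1$ the velocity of $X_t$ is not integrable. Formulae for general
additive noise are due to Guo, Shamai and Verd\'u \cite{guo} and to Park, Serpedin
and Qaraqe \cite[Theorem 6]{park}. The latter assume the interchanges of limits,
and also that the output density is $o(x^{-2})$, which excludes stable noise with
$\alpha\le1$. For $1<\alpha<2$, entropy dissipation is studied through fractional
derivatives in \cite{toscani,chen}.

Justifying such calculations is a separate task. Fahs and Abou-Faycal \cite{fahs}
adapt Barron's estimates to show that entropy is differentiable under stable
smoothing when $X$ has a logarithmic moment. For Gaussian noise, moment conditions
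were removed by Gavalakis and Kontoyiannis \cite{gk}; see also \cite{egk}, where the
proof consists of the heat equation, an interchange lemma and a cut-off argument.

\section{Summary of the argument}

We write $Z=AN$, with $N$ standard Gaussian and $A$ an independent scale. Up to a
dilation, a change of $t$ simply multiplies $N$ by a constant. The proof has two
parts.
\begin{enumerate}
\item {\bf [Score identity, Section \ref{sec:score}]} Stein's identity for $N$
converts $\E[(1-N^2)\log q(X_t)]$ into an inner product of Johnson's score with
$\rF{q}$. Replacing $q$ by $\max(q,\eps)$ leaves no boundary terms to estimate.
\item {\bf [Derivatives, Section \ref{sec:ders}]} By data processing, the density
inside the logarithm in the entropy can be held fixed, with an error of second
order. Differentiating an explicit Gaussian likelihood ratio then produces the
factor $1-N^2$.
\end{enumerate}
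Thus $h_t$ is never differentiated in $t$. This removes both the PDE and the
estimates on $(\partial h_t/\partial t)\log h_t$ needed to use it. For completeness,
Section \ref{sec:pde} recovers Johnson's PDE in a few lines; nothing else depends
on it.

The ingredients have precedents. Rioul \cite{rioul} uses the quadratic behaviour of
relative entropy to prove de Bruijn's identity for perturbations of finite variance.
Han and Song \cite{han} prove the Gaussian identity on a probability space that does
not depend on the parameter, although they still differentiate the output density.
Differentiating a likelihood ratio is a standard device in simulation \cite{glynn},
and Stein's identity \cite{stein} is linked to de Bruijn's in \cite{park}. Our
contribution is to apply these ideas together to the Gaussian factor of a stable law.

\begin{definition}
Fix $\alpha\in(0,2]$ and $s>0$. Let $g_v$ be the density with characteristic
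function $\exp(-v|\theta|^\alpha)$, and let $Z$ have density $g=g_s$. The standard
Gaussian density is denoted by $\phi$.
\end{definition}

We use the data processing inequality \cite{kl}, which says that applying the same
measurable map to two random elements cannot increase their relative entropy. We
also use three textbook facts about $g$.
\begin{enumerate}
\item[(a)] By Fourier inversion, $g$ and $g'$ are continuous and tend to zero at
infinity.
\item[(b)] $Z$ has the law of $AN$, where $A>0$ is independent of the standard
Gaussian $N$ (see \cite[Proposition 1.3.1]{st}; $A$ is constant if $\alpha=2$).
Hence $g(x)=\E[A^{-1}\phi(x/A)]$ is positive, even and decreasing in $|x|$, and
$|x|g(x)\le1$.
\item[(c)] $g(x)=O(|x|^{-1-\alpha})$ at infinity, and this order is exact if
$\alpha<2$. Indeed, in that case $x^\alpha\mathbb{P}(Z>x)$ has a finite positive
limit \cite[Property 1.2.15]{st}, and $g$ is monotone on $(0,\infty)$.
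\end{enumerate}
From now on $Z=AN$, with $X$, $A$ and $N$ independent. By (b), $g$ is a Laplace
transform in the variable $x^2$, so is log-convex in that variable. Thus
$\ell(x)=\log(g(0)/g(x))$ is a concave increasing function of $x^2$ which vanishes
at zero, and so
\begin{equation}\label{eq:ell}
0\le x\ell'(x)\le2\ell(x),\qquad
\ell(\lambda x)\le\lambda^2\ell(x)\quad(\lambda\ge1).
\end{equation}

\section{Score function identity}\label{sec:score}

For $0<t<1$ put
\[
U=(1-t)^{1/\alpha}X,\qquad W=t^{1/\alpha}AN,\qquad \kappa=\frac1{\alpha(1-t)}.
\]
Then $X_t=U+W$ has density $h_t(x)=\E g_{st}(x-U)$. By (a) and (b), this is positive
and $C^1$, and tends to zero at infinity.

\begin{definition}[Johnson \cite{johnson}]
The minimum mean-squared error (MMSE) score is
\[
\rM(x)=-\frac{\E[(x-U)g_{st}(x-U)]}{st\,h_t(x)}.
\]
\end{definition}

Since $|y|g_{st}(y)\le1$, the score exists for every $X$, and
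$\E|Wb(X_t)|\le\int|b|\,dx$ for any measurable $b$. Whenever $Wb(X_t)$ is
integrable, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E[Wb(X_t)]=-st\int h_t\,\rM\,b\,dx,
\end{equation}
with an absolutely convergent integral.

\begin{lemma}\label{lem:stein}
Let $q$ be a positive $C^1$ function tending to zero at infinity, such that
$(1-N^2)\log q(X_t)$ is integrable. Then
\[
\E[(1-N^2)\log q(X_t)]
=st\,\lim_{\eps\downarrow0}\int_{\{q>\eps\}}h_t\,\rM\,\rF{q}\,dx.
\]
If moreover $q=g$, the integral over the whole line converges absolutely.
\end{lemma}

\begin{proof}
Since $(z\phi(z))'=(1-z^2)\phi(z)$, bounded Lipschitz functions $F$ satisfy Stein's
identity $\E[(N^2-1)F(N)]=\E[NF'(N)]$. Let $\psi$ be Lipschitz, with $\psi'$ of
bounded support. Conditioning on $X$ and $A$, and taking
$F(z)=\psi(U+t^{1/\alpha}Az)$, we find
\begin{equation}\label{eq:stein}
\E[(N^2-1)\psi(X_t)]=\E[W\psi'(X_t)].
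\end{equation}
Choose $\psi=\log\max(q,\eps)$, whose derivative is $\rF{q}\mathbf 1_{\{q>\eps\}}$
almost everywhere. As $|\psi|\le|\log q|$ for $\eps\le1$, the first claim follows
from (\ref{eq:fubini}) and dominated convergence.

Since $z\phi(z)$ vanishes at zero, (\ref{eq:stein}) holds on each of the events
$\{N>0\}$ and $\{N<0\}$. Subtract these two identities with
$\psi(x)=\operatorname{sgn}(x)\min(\ell(x),n)$, for which
$\psi'=|\rF{g}|\mathbf 1_{\{\ell<n\}}$. Letting $n\to\infty$ gives
$\E|W\rF{g}(X_t)|\le\E[|N^2-1|\,\ell(X_t)]<\infty$, which proves the second claim.
\end{proof}

\section{Partial differential equation for $h_t$}\label{sec:pde}

The next result is \cite[Theorem 4.1]{johnson}. We obtain it by conditioning on $X$,
as in \cite[Equation (16)]{park}.

\begin{theorem}
For every $X$ independent of $Z$ and every $0<t<1$,
\[
\frac{\partial h_t}{\partial t}
=s\kappa\,\frac{\partial}{\partial x}\Bigl(h_t\Bigl(\rM+\frac xs\Bigr)\Bigr).
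\]
\end{theorem}

\begin{proof}
If $G$ is the distribution function of $Z$, the chain rule gives
\[
\frac{\partial}{\partial t}G\Bigl(\frac{x-(1-t)^{1/\alpha}X}{t^{1/\alpha}}\Bigr)
=\kappa\,g_{st}(x-U)\Bigl(x-\frac{x-U}{t}\Bigr).
\]
Differentiate in $x$ and take expectations. These commute with the derivatives
because $g$, $g'$, $yg(y)$ and $yg'(y)$ are bounded; for the last,
$|yg'(y)|\le2g(y)\ell(y)$ by (\ref{eq:ell}).
\end{proof}

\section{Derivatives of entropy, energy and relative entropy}\label{sec:ders}

\subsection{de Bruijn identity for stable laws}

In the following theorem, $\int$ means
$\lim_{\eps\downarrow0}\int_{\{h_t>\eps\}}$. These sets increase to $\mathbb R$, so
the limit equals the Lebesgue integral whenever that exists. The existence of the
limit is part of the conclusion.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le2$ and $0<t<1$, and let $X$ be independent of $Z$. Each of the
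following identities holds, provided that the quantity being differentiated is
finite at some time $u_0\in(t,1)$:
\begin{align}
\frac{d}{dt}D(h_t\|g)&=-\frac{s}{\alpha(1-t)}\int
h_t\Bigl(\rM+\frac xs\Bigr)\bigl(\rF{h_t}-\rF{g}\bigr)\,dx,\label{eq:D}\\
\frac{d}{dt}H(h_t)&=\frac{s}{\alpha(1-t)}\int
h_t\Bigl(\rM+\frac xs\Bigr)\rF{h_t}\,dx,\label{eq:H}\\
\frac{d}{dt}\Lambda(X_t)&=\frac{s}{\alpha(1-t)}\int
h_t\Bigl(\rM+\frac xs\Bigr)\rF{g}\,dx.\label{eq:L}
\end{align}
In the case of (\ref{eq:L}), the integral converges absolutely.
\end{theorem}

\begin{proof}
Keep $t$ fixed and write $Y_r=U+rW$. For $0<u<1$ we have $X_u=cY_r$, where
\[
c=\Bigl(\frac{1-u}{1-t}\Bigr)^{1/\alpha},\qquad
r=\frac1c\Bigl(\frac ut\Bigr)^{1/\alpha}.
\]
At $u=t$ these satisfy $c=r=1$, $dc/du=-\kappa$ and $dr/du=\kappa/t$.

Replacing $N$ by $rN$ turns $X_t$ into $Y_r$. Hence
$\E\psi(Y_r)=\E[w_r\psi(X_t)]$ for $\psi$ bounded below, where
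$w_r=r^{-1}\exp((1-r^{-2})N^2/2)$ is the Gaussian likelihood ratio. For the same
reason, data processing gives
\[
0\le D(Y_r\|X_t)\le D(rN\|N)=\tfrac12(r^2-1)-\log r=O((u-t)^2).
\]
Since $H(Y_r)=-\E\log h_t(Y_r)-D(Y_r\|X_t)$, it follows that
\begin{equation}\label{eq:frozen}
\begin{aligned}
H(h_u)&=\log c-\E[w_r\log h_t(X_t)]+O((u-t)^2),\\
\Lambda(X_u)&=-\E[w_r\log g(cX_t)].
\end{aligned}
\end{equation}

Let $c_0<1<r_0$ correspond to $u_0$. We have $\partial_rw_r=(N^2/r^3-1/r)w_r$.
This and (\ref{eq:ell}) give a constant $C$ such that, for $u$ near $t$,
\[
w_r+|\partial_rw_r|\le Cw_{r_0},\qquad
\ell(cx)+|\partial_c\ell(cx)|\le C\ell(c_0x).
\]
So the integrands in (\ref{eq:frozen}) and their derivatives are dominated by
multiples of $w_{r_0}|\log h_t(X_t)|$ and $w_{r_0}(1+\ell(c_0X_t))$ respectively.
Each of these is integrable when the corresponding quantity is finite at $u_0$,
because $h_t$ is bounded and $D(Y_{r_0}\|X_t)$ is finite. Differentiating at $u=t$
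therefore gives
\begin{align*}
\frac{d}{dt}H(h_t)&=-\kappa+\frac\kappa t\,\E[(1-N^2)\log h_t(X_t)],\\
\frac{d}{dt}\Lambda(X_t)&=\kappa\,\E[X_t\rF{g}(X_t)]
+\frac\kappa t\,\E[(1-N^2)\log g(X_t)],
\end{align*}
with absolutely convergent expectations. Lemma \ref{lem:stein} turns the second
line into (\ref{eq:L}). It turns the first into (\ref{eq:H}), since
$(h_t-\eps)_+$ has compact support and hence
\[
\int_{\{h_t>\eps\}}xh_t'(x)\,dx=-\int_{\mathbb R}(h_t-\eps)_+\,dx
\longrightarrow-1.
\]

Finally, suppose $D(h_{u_0}\|g)<\infty$. By (c), $g^\gamma$ is integrable for some
$\gamma\in(0,1)$, and Gibbs' inequality gives
$D(h_{u_0}\|g)\ge(1-\gamma)\Lambda(X_{u_0})-\log\int g^\gamma\,dx$. So $\Lambda$ and
$H=\Lambda-D$ are finite at $u_0$, and (\ref{eq:D}) is (\ref{eq:L}) minus
(\ref{eq:H}).
\end{proof}

The finiteness hypothesis is needed for the derivative to have a meaning. It holds
for all three quantities if $\E\log(1+|X|)<\infty$ when $\alpha<2$, or if
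$\E X^2<\infty$ when $\alpha=2$. The variable $X$ need not have a density. The
factor $s$ in (\ref{eq:L}) is omitted in \cite[Equation (19)]{johnson}, but is
present when that formula is applied in \cite[Equation (32)]{johnson}.

\subsection{Improper integrals}

One may also read the integrals in \cite{johnson} as limits of $\int_a^b$ with
$a\to-\infty$ and $b\to\infty$. Theorem \ref{thm:main} covers this reading whenever
it makes sense.

\begin{proposition}
Under the hypothesis for (\ref{eq:D}) or (\ref{eq:H}), the integral in that identity
converges improperly if and only if $xh_t(x)\to0$ as $|x|\to\infty$. It then has the
value given in Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
By the absolute convergence in (\ref{eq:L}), it suffices to treat (\ref{eq:H}). In
(\ref{eq:stein}), let $\psi$ equal $\log h_t$ on $[a,b]$ and fall linearly to zero
on two adjacent intervals whose lengths tend to zero. By (\ref{eq:fubini}) and the
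continuity of $h_t\rM$,
\[
\int_a^bh_t\,\rM\,\rF{h_t}\,dx
=\frac{\E[(1-N^2)\log h_t(X_t);\,a\le X_t\le b]}{st}
+\bigl[h_t\,\rM\log h_t\bigr]_a^b.
\]
By (c), $|y|g_{st}(y)\le Cg_{st}(y)^\beta$ with $\beta=\alpha/(1+\alpha)$. Jensen's
inequality gives $st\,|h_t\rM|\le Ch_t^\beta$, so the last term tends to zero. The
left side therefore tends to the limit in Lemma \ref{lem:stein}. The remaining
integral is $\int_a^bxh_t'\,dx=[xh_t]_a^b-\int_a^bh_t\,dx$. It converges exactly
when $xh_t(x)$ has finite limits at $\pm\infty$. These limits must be zero since
$h_t$ is integrable, and the value is then $-1$, as before.
\end{proof}

\begin{example}
Let $\alpha<2$, and let $X$ have density proportional to
$\sum_{n\ge1}n^{-3}\mathbf 1_{[2^n,2^n+1]}$. Then $\E\log(1+|X|)<\infty$, so Theorem
\ref{thm:main} applies. However, $h_t((1-t)^{1/\alpha}2^n)$ is at least a constant
times $n^{-3}$, so $xh_t(x)$ is unbounded. Thus in this generality some summation
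convention is unavoidable in (\ref{eq:D}) and (\ref{eq:H}).
\end{example}

\section{Open problems}

\begin{enumerate}
\item Mixtures of centred Gaussians are symmetric. Is there an equally short
argument for skewed stable laws?
\item The definition of $\rM$ requires $t>0$. For which $X$ does (\ref{eq:D}) have a
limiting form which gives the one-sided derivative at $t=0$?
\end{enumerate}

\end{document}
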